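\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newcommand{\define}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\chitwo}{d_{\chi^2}}
\newcommand{\CV}{\mathrm{CV}^2}
\newcommand{\entropy}{\mathcal{E}}
\newcommand{\stsp}{\boldsymbol{\Xi}}
\newcommand{\stsptd}{\tilde{\boldsymbol{\Xi}}}
\newcommand{\auxtarg}{\mu_N^{\mathrm{aux}}}
\newcommand{\auxinstr}{\pi_N^{\mathrm{aux}}}
\newcommand{\emp}{\hat{\pi}_N}
\newcommand{\Cset}{\mathsf{C}}
\newcommand{\plim}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\newwgts}{\{\tilde{\omega}_{N,i}\}_{i=1}^{\tilde{M}_N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
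\numberwithin{equation}{section}

\title[Quality criteria for sequential importance sampling]{A short
convergence proof for the quality criteria of sequential importance sampling
with application to state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{cmo:2008} proved that the Kullback-Leibler divergence and the
chi-square distance between the target and instrumental distributions of the
auxiliary particle filter converge as the number of particles grows, and that
the negated entropy and the squared coefficient of variation of the weights
have the same limits. We give a short, self-contained proof. Its only
probabilistic step is a two-sided bound on a conditional Laplace transform,
which replaces the consistency theorems for weighted samples and the weak law
for triangular arrays used originally. The argument needs fewer assumptions
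and also covers infinite divergences. For filtering in state space models,
it follows that the moment conditions of the original result can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Users of \emph{sequential Monte Carlo} (SMC) \emph{algorithms} commonly judge a
particle sample by how even its importance weights are. Two standard measures
are the squared \emph{coefficient of variation} $\CV$ of \citet{klw:1994} and
the negated \emph{Shannon entropy} $\entropy$. \citet{cmo:2008} identified
what these measure in the \emph{auxiliary particle filter} (APF) of
\citet{ps:1999}. Their main result comes in two parts.\footnote{These are
Theorems~4.1 and~4.2 of the arXiv version, whose numbering we keep.} First,
the \emph{chi-square distance} (CSD) and the \emph{Kullback-Leibler
divergence} (KLD) between the random target and instrumental distributions of
the filter have deterministic limits. Second, $\CV$ and $\entropy$ converge to
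these same limits. The subject of this paper is a simpler proof of both parts.

The difficulty lies in the second part. The criteria involve averages of
unbounded functions of the particles, and only the first moments of these
functions are controlled. Moreover, the distribution from which the particles
are drawn is random, changes with the sample size, and converges only in
probability. Such averages have been handled in three ways.

One way is to follow the particles through each operation of the filter, using
the theory of weighted samples of \citet{dm:2008}. The original proof does
this. It invokes one consistency theorem for the reweighting and another for
the selection, and treats the mutation by a weak law for triangular arrays,
for which a tightness condition and a Lindeberg-type condition are verified.

Another way is to view selection and mutation as a single round of
conditionally independent draws. This view is built into the construction of
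\citet{ps:1999} and is spelled out in \citet{cmo:2014}.
\citet[Chapter~9]{cmr:2005} use it to prove consistency, again by way of a weak
law for triangular arrays. Laws of this type are obtained by truncating the
summands, bounding a variance, and controlling the part that was cut off; see
\citet[Lemma~7]{yp:2026} for a recent self-contained version, used there for
a different sampler.

Finally, one may assume that the weights are bounded. \citet{ddj:2012} write
$\CV$ and an entropy-type criterion as functionals of the particle measure and
obtain exponential concentration. Their potentials are bounded above and away
from zero, which is much more than \citet{cmo:2008} assume.

We keep the single round of draws and the description of the criteria as
functionals, and dispense with the weak law for arrays. The conditional Laplace
transform of a particle average is an explicit power, and it lies between two
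exponentials whose limits are given by the assumptions
(Lemma~\ref{lem:transfer}). All the quantities involved belong to $[0,1]$, so
there is no variance or remainder to estimate and no tightness to check. In
this way the second part of the result (Theorem~\ref{th:empirical}) becomes a
consequence of the first (Theorem~\ref{th:exact}). The first part rests, as in
the original proof, on writing the divergences as ratios of particle averages;
there our only saving is to do the computation once (Lemma~\ref{lem:formula}).

Proving a law of large numbers by Laplace transforms is a classical idea; see
\citet[Chapter~XIII]{feller:1971} and, for arrays,
\citet[Chapter~5]{kallenberg:2002}. It is also known that weight criteria are
divergences between the normalised weights and the uniform distribution; see,
e.g., \citet{sa:2018} and \citet{gbce:2023}. What we add is the observation
that monotonicity in the sample size lets the Laplace argument run for a random
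and varying sampling distribution under the assumptions at hand. We have not
seen it used for this purpose.

Section~\ref{sec:informal} outlines the argument,
Sections~\ref{sec:notation} and~\ref{sec:results} give the precise statements,
and Section~\ref{sec:ssm} applies them to filtering. The whole proof of the two
theorems is in Appendix~\ref{sec:mainproof}. It uses only Jensen's inequality,
monotone and bounded convergence, and the continuous mapping theorem.

\section{Informal presentation of the results}
\label{sec:informal}

\subsection{Importance sampling}
Suppose that a target distribution is obtained by reweighting a proposal $\rho$
with a function $\Phi \geq 0$. The KLD and the CSD between the two are
\[
\frac{\rho(\Phi \log \Phi)}{\rho(\Phi)} - \log \rho(\Phi)
\qquad \text{and} \qquad
\frac{\rho(\Phi^2)}{\rho(\Phi)^2} - 1 .
\]
When $\rho$ is the empirical measure of a sample, these same expressions are
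$\entropy$ and $\CV$. Hence only the integrals of $\Phi$, $\Phi \log \Phi$ and
$\Phi^2$ matter. All three functions are bounded from below, which is why
Laplace transforms are available.

\subsection{Sequential Monte Carlo methods}
One step of the APF draws $m$ pairs, each made of an ancestor and its
offspring, independently from a random distribution $\pi_N$. Let $\emp$ be the
empirical measure of the pairs. Consistency of the ancestors says directly that
$\pi_N$ approaches a deterministic $\pi^\ast$, and this gives the first theorem.
For the second we must pass from $\pi_N$ to $\emp$. If $h \geq 0$ and
$h_K \define K(1 - e^{-h/K})$, then for all $m \geq K$,
\[
e^{-\pi_N(h)} \leq \E\big[ e^{-\emp(h)} \,\big|\, \text{ancestors} \big]
\leq e^{-\pi_N(h_K)} .
\]
Both bounds tend to $e^{-\pi^\ast(h)}$ when first $N$ and then $K$ grow. Using
this for $h$ and for $2h$ gives the limits of the first two moments of
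$e^{-\emp(h)}$, and these force $\emp(h)$ to converge to $\pi^\ast(h)$.

\section{Notations and definitions}
\label{sec:notation}

Let $\stsp$ and $\stsptd$ be measurable spaces; all functions below are
measurable. We write $\rho(f)$ for the integral of $f$ under a measure $\rho$.
For a kernel $T$ from $\stsp$ to $\stsptd$ and a function $f$ on
$\stsp \times \stsptd$, we put
$T(\xi, f) \define \int f(\xi, \tilde{\xi}) \, T(\xi, \ud \tilde{\xi})$ and
$\rho T(A) \define \int T(\xi, A) \, \rho(\ud \xi)$. By convention,
$0 \log 0 = 0 \cdot \infty = e^{-\infty} = 0$. The arrow $\plim$ denotes
convergence in probability in $(-\infty, \infty]$ as $N \to \infty$.

Following \citet{dm:2008}, we call a linear space $\Cset$ of real functions on
$\stsp$ \emph{proper} if it contains the constants and if $|f| \leq |g|$ with
$g \in \Cset$ implies $|f| \in \Cset$. Applying this to the positive and
negative parts of $f$ shows that $f$ then lies in $\Cset$ as well.

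We are given a probability measure $\nu$ on $\stsp$ and a kernel $L$ from
$\stsp$ to $\stsptd$ such that $L(\cdot, \stsptd)$ is finite and
$0 < \nu L(\stsptd) < \infty$. The aim is to approximate
$\mu \define \nu L / \nu L(\stsptd)$. The user chooses an \emph{adjustment
multiplier function} $\Psi : \stsp \to (0, \infty)$ and a Markovian
\emph{proposal kernel} $R$ with $L(\xi, \cdot) \ll R(\xi, \cdot)$ for all $\xi$.
These determine the \emph{weight function}
\begin{equation} \label{eq:Phi}
\Phi(\xi, \tilde{\xi}) \define \frac{1}{\Psi(\xi)}
\frac{\ud L(\xi, \cdot)}{\ud R(\xi, \cdot)}(\tilde{\xi}) \in [0, \infty) ,
\end{equation}
which is understood to be jointly measurable.

The input of the filter is a random sample
$\{(\xi_{N,j}, \omega_{N,j})\}_{j=1}^{M_N}$ of points of $\stsp$ and nonnegative
weights, not all zero. It generates a $\sigma$-field $\mathcal{F}_N$ and
defines the measure
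$\nu_N \define \sum_j \omega_{N,j} \delta_{\xi_{N,j}} / \sum_j \omega_{N,j}$.
The auxiliary \emph{target} and \emph{instrumental distributions} are the
probability measures on $\{1, \dots, M_N\} \times \stsptd$ given by
\begin{align*}
\auxtarg(\{j\} \times A) &\propto \omega_{N,j} \, L(\xi_{N,j}, A) , \\
\auxinstr(\{j\} \times A) &\propto \omega_{N,j} \Psi(\xi_{N,j}) \, R(\xi_{N,j}, A) .
\end{align*}
Algorithm~\ref{alg:apf} produces $\tilde{M}_N$ new particles, where
$\{\tilde{M}_N\}$ is any sequence of positive integers tending to infinity.

\begin{algorithm}[ht]
\caption{One step of the APF}
\label{alg:apf}
\begin{algorithmic}[1]
\State Given $\mathcal{F}_N$, draw $(I_{N,i}, \tilde{\xi}_{N,i})$,
$1 \leq i \leq \tilde{M}_N$, independently from $\auxinstr$.
\State Put $\tilde{\omega}_{N,i} \leftarrow
\Phi(\xi_{N,I_{N,i}}, \tilde{\xi}_{N,i})$ for each $i$.
\State Return $\{(\tilde{\xi}_{N,i}, \tilde{\omega}_{N,i})\}_{i=1}^{\tilde{M}_N}$.
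\end{algorithmic}
\end{algorithm}

The two criteria are defined, for weights $w_1, \dots, w_m$ with sum $s > 0$, by
\[
\entropy(\{w_i\}_{i=1}^m) \define \sum_{i=1}^m \frac{w_i}{s} \log \frac{m w_i}{s} ,
\qquad
\CV(\{w_i\}_{i=1}^m) \define \frac{m}{s^2} \sum_{i=1}^m w_i^2 - 1 .
\]
The two divergences are defined, for probability measures $\rho' \ll \rho$ with
$u = \ud \rho' / \ud \rho$, by
\[
\KL(\rho' \| \rho) \define \rho(u \log u) , \qquad
\chitwo(\rho' \| \rho) \define \rho[(u-1)^2] = \rho(u^2) - 1 .
\]
The measure $\auxtarg$ is undefined if $\nu_N L(\stsptd) = 0$, and the criteria
are undefined if all the new weights vanish. The proofs show that the
probabilities of these events tend to zero, so any convention may be used on
them.

\section{Theoretical results}
\label{sec:results}

We work under two hypotheses.
\begin{itemize}
\item[\textbf{(A1)}] \emph{There is a proper set $\Cset$ of $\nu$-integrable
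functions such that $\nu_N(f) \plim \nu(f)$ for every $f \in \Cset$.}
\item[\textbf{(A2)}] \emph{The functions $\Psi$ and $L(\cdot, \stsptd)$ belong
to $\Cset$.}
\end{itemize}
These are the hypotheses of \citet{cmo:2008}, without their requirement that
the largest normalised input weight tend to zero. The limits are expressed
through the probability measures on $\stsp \times \stsptd$ given by
\begin{equation} \label{eq:limits}
\mu^\ast(\ud \xi, \ud \tilde{\xi}) \define
\frac{\nu(\ud \xi) \, L(\xi, \ud \tilde{\xi})}{\nu L(\stsptd)} , \qquad
\pi^\ast(\ud \xi, \ud \tilde{\xi}) \define
\frac{\nu(\ud \xi) \Psi(\xi) \, R(\xi, \ud \tilde{\xi})}{\nu(\Psi)} .
\end{equation}

\begin{theorem} \label{th:exact}
Let \textbf{\textup{(A1)}} and \textbf{\textup{(A2)}} be in force.
\begin{enumerate}[(i)]
\item If either $L(\cdot, |\log \Phi|) \in \Cset$ or
$\KL(\mu^\ast \| \pi^\ast) = \infty$, then
\begin{equation} \label{eq:KL}
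\KL(\auxtarg \| \auxinstr) \plim \KL(\mu^\ast \| \pi^\ast) .
\end{equation}
\item If either $L(\cdot, \Phi) \in \Cset$ or
$\chitwo(\mu^\ast \| \pi^\ast) = \infty$, then
\begin{equation} \label{eq:chi}
\chitwo(\auxtarg \| \auxinstr) \plim \chitwo(\mu^\ast \| \pi^\ast) .
\end{equation}
\end{enumerate}
\end{theorem}

Each of these limits carries over to the corresponding weight criterion.

\begin{theorem} \label{th:empirical}
Let \textbf{\textup{(A1)}} and \textbf{\textup{(A2)}} be in force.
\begin{enumerate}[(i)]
\item Whenever \eqref{eq:KL} holds, and in particular if
$L(\cdot, |\log \Phi|) \in \Cset$,
\begin{equation} \label{eq:entropy}
\entropy(\newwgts) \plim \KL(\mu^\ast \| \pi^\ast) .
\end{equation}
\item Whenever \eqref{eq:chi} holds, and in particular if
$L(\cdot, \Phi) \in \Cset$,
\begin{equation} \label{eq:CV}
\CV(\newwgts) \plim \chitwo(\mu^\ast \| \pi^\ast) .
\end{equation}
\end{enumerate}
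\end{theorem}

The theorems of \citet{cmo:2008} are the cases
$L(\cdot, |\log \Phi|) \in \Cset$ and $L(\cdot, \Phi) \in \Cset$ of these two
statements.

\section{Application to state space models}
\label{sec:ssm}

Consider a hidden Markov chain on a space $\mathsf{X}$, with initial law
$\lambda$, transition kernel $Q$ and observation density $g$, and fix
observations $y_0, y_1, \dots$. The filter distributions satisfy
$\phi_{k+1} = \phi_k L_k / \phi_k L_k(\mathsf{X})$, where
$L_k(x, \ud x') \define Q(x, \ud x') \, g(x', y_{k+1})$. To include the
initialisation, let $\phi_{-1}$ be the unit mass on a one-point space and put
$L_{-1}(\cdot, \ud x') \define \lambda(\ud x') \, g(x', y_0)$. Starting from that
point, we run Algorithm~\ref{alg:apf} repeatedly with $N$ particles, using
$(\nu, L, R, \Psi) = (\phi_k, L_k, R_k, \Psi_k)$ at step $k$. Should all the
weights vanish at some step, they are reset to one.

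\begin{proposition} \label{prop:ssm}
Suppose that for every $k \geq -1$ the quadruple $(\phi_k, L_k, R_k, \Psi_k)$ is
as in Section~\ref{sec:notation} and $\phi_k(\Psi_k) < \infty$. Then the limits
\eqref{eq:KL}--\eqref{eq:CV} hold at every step, whether they are finite or not.
\end{proposition}

Infinite limits occur already in the Gaussian example of
\citet[Section~6]{cmo:2008}. There
$L_k(x, \cdot) = \Psi_k^\ast(x) \, \mathcal{N}(\tau_k(x), \eta^2(x))$, with
$\eta > 0$ and $\Psi_k^\ast$ positive and bounded. The adjustment function is
$\Psi_k \equiv 1$ and the proposal is
$\mathcal{N}(\tau_k(x), \theta^2 \eta^2(x))$, with $\theta > 0$ to be tuned. For
$\theta^2 > 1/2$, a Gaussian integral gives
$L_k(\cdot, \Phi) = (\Psi_k^\ast)^2 \theta^2 / \sqrt{2\theta^2 - 1}$, so that
\[
\CV(\{\tilde{\omega}_{N,i}\}_{i=1}^N) \plim
\frac{\phi_k[(\Psi_k^\ast)^2]}{[\phi_k(\Psi_k^\ast)]^2} \,
\frac{\theta^2}{\sqrt{2\theta^2 - 1}} - 1 .
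\]
For $\theta^2 \leq 1/2$ the integral diverges and the original condition
$L_k(\cdot, \Phi) \in \Cset$ fails. Proposition~\ref{prop:ssm} shows that $\CV$
then tends to infinity in probability.

\appendix

\section{Proofs}

\subsection{Proof of Theorems~\ref{th:exact} and~\ref{th:empirical}}
\label{sec:mainproof}

Assume \textbf{(A1)} and \textbf{(A2)}, and write $m = \tilde{M}_N$. Given
$\mathcal{F}_N$, the $m$ pairs $(\xi_{N,I_{N,i}}, \tilde{\xi}_{N,i})$ are
independent with a common law $\pi_N$. Let $\emp$ be their unweighted empirical
measure. The definition of $\auxinstr$ and the two hypotheses give
\begin{equation} \label{eq:basic}
\pi_N(h) = \frac{\nu_N[\Psi R(\cdot, h)]}{\nu_N(\Psi)} \plim \pi^\ast(h)
\qquad \text{if } \Psi R(\cdot, |h|) \in \Cset .
\end{equation}
Since $\Cset$ is proper and contains $\Psi$, this covers every bounded $h$. By
\eqref{eq:Phi}, it also covers $h = \Phi f$ whenever $L(\cdot, |f|) \in \Cset$.
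In particular,
\begin{equation} \label{eq:mass}
\pi_N(\Phi) \plim \pi^\ast(\Phi) = \nu L(\stsptd) / \nu(\Psi) \in (0, \infty) .
\end{equation}

The first lemma writes all the quantities of interest in one form. To treat
both assertions together, put
\begin{align*}
H &\define \Phi \log \Phi , & F(a,b) &\define b/a - \log a && \text{in case (i),} \\
H &\define \Phi^2 , & F(a,b) &\define b/a^2 - 1 && \text{in case (ii).}
\end{align*}
In both cases $H \geq -1$, the function $F$ is continuous on
$(0, \infty) \times (-\infty, \infty]$, and $b$ is a continuous function of $a$
and $F(a,b)$.

\begin{lemma} \label{lem:formula}
The divergence of $\mu^\ast$ from $\pi^\ast$, the divergence of $\auxtarg$ from
$\auxinstr$, and the weight criterion are equal to $F(\rho(\Phi), \rho(H))$ for
$\rho = \pi^\ast$, $\pi_N$ and $\emp$, respectively, as long as $\rho(\Phi) > 0$.
\end{lemma}

\begin{proof}
With $u = \Phi / \rho(\Phi)$, expanding shows that $F(\rho(\Phi), \rho(H))$ is
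$\rho(u \log u)$ in case (i) and $\rho(u^2) - 1$ in case (ii). For
$\rho = \pi^\ast$ we have $u = \ud \mu^\ast / \ud \pi^\ast$. For $\rho = \pi_N$ we
have $u(\xi_{N,j}, \tilde{\xi}) = (\ud \auxtarg / \ud \auxinstr)(j, \tilde{\xi})$,
and $\pi_N$ is the law of $(\xi_{N,j}, \tilde{\xi})$ under $\auxinstr$. For
$\rho = \emp$, the value of $u$ at the $i$th pair is
$m \tilde{\omega}_{N,i} / \sum_{\ell} \tilde{\omega}_{N,\ell}$.
\end{proof}

The second lemma passes from $\pi_N$ to $\emp$.

\begin{lemma} \label{lem:transfer}
Let $h : \stsp \times \stsptd \to [0, \infty]$. If $\pi_N(h) \plim \pi^\ast(h)$,
then $\emp(h) \plim \pi^\ast(h)$.
\end{lemma}

\begin{proof}
The functions $h_K \define K(1 - e^{-h/K}) = \int_0^h e^{-s/K} \, \ud s$ are
bounded and increase to $h$ as $K \uparrow \infty$. For $m \geq K$,
\begin{equation} \label{eq:sandwich}
e^{-\pi_N(h)} \leq \E\big[ e^{-\emp(h)} \,\big|\, \mathcal{F}_N \big]
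= \Big( 1 - \frac{\pi_N(h_m)}{m} \Big)^m \leq e^{-\pi_N(h_K)} .
\end{equation}
The first step is Jensen's inequality. The second holds because, by conditional
independence, both sides equal $[\pi_N(e^{-h/m})]^m$. The third uses
$1 - x \leq e^{-x}$ and $h_m \geq h_K$.

Take expectations and let $N \to \infty$. By bounded convergence, the lower
bound tends to $e^{-\pi^\ast(h)}$ and, in view of \eqref{eq:basic}, the upper
bound tends to $e^{-\pi^\ast(h_K)}$. Since $\pi^\ast(h_K) \uparrow \pi^\ast(h)$,
we obtain $\E[e^{-\emp(h)}] \to c \define e^{-\pi^\ast(h)}$. The function $2h$
also satisfies the hypothesis, so $\E[e^{-2\emp(h)}] \to c^2$. Therefore
\[
\E\big[ (e^{-\emp(h)} - c)^2 \big] \longrightarrow c^2 - 2c^2 + c^2 = 0 ,
\]
and the claim follows since $-\log : [0,1] \to [0, \infty]$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
By Lemma~\ref{lem:formula}, \eqref{eq:mass} and the continuity properties of
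$F$, the asserted limit \eqref{eq:KL} or \eqref{eq:chi} is equivalent to
\begin{equation} \label{eq:H}
\pi_N(H) \plim \pi^\ast(H) .
\end{equation}
Under the condition on $L$, this is \eqref{eq:basic} for $h = \Phi f$, with
$f = \log \Phi$ or $f = \Phi$. If instead the limiting divergence is infinite,
then $\pi^\ast(H) = \infty$. In that case \eqref{eq:H} follows from
$\pi_N(H) \geq \pi_N(H \wedge K) \plim \pi^\ast(H \wedge K)$ on letting
$K \to \infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:empirical}]
As just seen, the hypothesis is equivalent to \eqref{eq:H}. Together with
\eqref{eq:mass}, it allows us to apply Lemma~\ref{lem:transfer} to $\Phi$ and to
$H + 1$. Thus $\emp(\Phi) \plim \pi^\ast(\Phi) > 0$ and
$\emp(H) \plim \pi^\ast(H)$. Lemma~\ref{lem:formula} and the continuity of $F$
give the result.
\end{proof}

\begin{remark}
The proof also covers stratified and residual selection. Under these schemes
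the pairs are conditionally independent, with laws $\pi_{N,i}$ whose average is
$\pi_N$. The power in \eqref{eq:sandwich} becomes
$\prod_{i=1}^m (1 - \pi_{N,i}(h_m)/m)$, and both inequalities hold for the same
reasons as before.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:ssm}}
We show by induction that the input of each step satisfies
\begin{equation} \label{eq:induction}
\nu_N(f) \plim \nu(f) \qquad \text{for every } f : \stsp \to [0, \infty] .
\end{equation}
This is trivial on the one-point space. Suppose that it holds at step $k$. Then
\textbf{(A1)} and \textbf{(A2)} hold with $\Cset$ the set of all real
$\nu$-integrable functions. Moreover, the identity in \eqref{eq:basic} is valid
for all $h \geq 0$, so \eqref{eq:induction} gives $\pi_N(h) \plim \pi^\ast(h)$
for all such $h$. The choice $h = H + 1$ yields \eqref{eq:H}, and hence
\eqref{eq:KL}--\eqref{eq:CV}. Finally, for $f : \stsptd \to [0, \infty]$,
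Lemma~\ref{lem:transfer} gives
\[
\frac{\sum_i \tilde{\omega}_{N,i} f(\tilde{\xi}_{N,i})}{\sum_i \tilde{\omega}_{N,i}}
= \frac{\emp(\Phi f)}{\emp(\Phi)} \plim
\frac{\pi^\ast(\Phi f)}{\pi^\ast(\Phi)} = \phi_{k+1}(f) .
\]
The weights are reset only when $\emp(\Phi) = 0$, an event whose probability
tends to zero. Hence \eqref{eq:induction} holds at step $k+1$. \qed

\end{document}
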